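# A One-Invariant Proof of Correctness for Grow-Shrink Markov Network Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bromberg, Margaritis, and Honavar that the algorithms GSMN\* and GSIMN recover the Markov network of a domain, given an independence oracle and the Pearl–Paz axioms. The proof follows the set of variables that the algorithm has not yet discarded. This set only decreases, so growing and shrinking become a single elimination process. At all times, each non-neighbor in the set is independent of the examined variable given the rest of the set. At the start, this statement is the definition of the network. One application of Intersection preserves it, and in the shrink phase it is exactly the statement being tested. The argument needs no graph separation, no local or global Markov property, and no theory of Markov boundaries. It covers every ordering of the variables, as well as the propagation and inference steps of the two algorithms.

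## 1. Introduction

A Markov network describes the conditional independences of a distribution by an undirected graph. Two variables are adjacent when they remain dependent given all the others. Tests with such large conditioning sets are unreliable in practice, so structure learning algorithms ask smaller questions. One must then prove that the smaller questions lead to the same graph.

Bromberg, Margaritis, and Honavar (2009), henceforth **BMH**, proved this for two algorithms. **GSMN\*** finds the neighbors of each variable by growing a set and then shrinking it. **GSIMN** does the same, but deduces some test results from earlier ones by means of their Triangle theorem. The correctness proof of BMH works from the axioms of conditional independence, through six lemmas, two corollaries, and two observations.

In this paper we replace that development by one loop invariant. We prove the full result for both algorithms, using only the single-variable forms of the axioms. For completeness we also prove the Triangle theorem. Its original proof is already short, and we claim no improvement there.

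Section 2 reviews earlier arguments, and Section 3 fixes notation and assumptions. Section 4 describes the algorithms, states the theorems, and illustrates the invariant. Section 5 compares the proofs, and Section 6 concludes. The complete correctness proofs are Appendices A and B.

## 2. Related Work

The grow-shrink strategy is due to Margaritis and Thrun (2000), who used it for Bayesian networks. Its usual justification is a *separation argument*: the true blanket enters the set during growth, and then separates every other member from the target. Variants of this argument appear in the work of Marx, Gretton, and Mooij (2021) and, for both directed and undirected graphs, Lee, Krishnamoorthy, and Piatkowski (2026). It starts from a graph for which a local or global Markov property is known. From the axioms, that property is supplied by a theorem of Pearl and Paz (1985).

A second approach is the *blanket argument*, exemplified by Peña, Nilsson, Björkegren, and Tegnér (2007). It shows axiomatically that the output is a minimal Markov blanket. A further theorem identifies the minimal blanket with the set of neighbors (Pearl, 1988; Nilsson, Peña, Björkegren, & Tegnér, 2007).

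BMH use an *extension argument*. They take a dependence found in the shrink phase and enlarge its conditioning set until it contains all other variables. Schlüter, Bromberg, and Edera (2014) reason similarly.

Our ingredients are known. The observation that a neighbor is never discarded is Lemma 1 of BMH. Our one use of Intersection is the step that drives both their Lemma 2 and the Pearl–Paz theorem. Its single-variable form is called the pseudographoid rule (Lněnička & Matúš, 2007; Malouche, Rajaratnam, & Rolfs, 2013). Discarding variables one at a time from the full set is backward elimination (Koller & Sahami, 1996; Wang & Wang, 2020). Our contribution is to read the whole grow-shrink run as such an elimination, with an invariant that leads directly from the definition of the network to the shrink test.

## 3. Notation and Preliminaries

Let $\mathbf V$ be a finite set of variables. Capitals stand for variables and bold capitals for sets. We write $(X \perp\!\!\!\perp Y \mid \mathbf Z)$ for conditional independence and $(X \not\perp\!\!\!\perp Y \mid \mathbf Z)$ for its negation, always with $X\ne Y$ and $X,Y\notin\mathbf Z$.

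We use the following rules, for distinct $X,Y,W\notin \mathbf Z$ and for $\mathbf Z\subseteq\mathbf Z'\subseteq \mathbf V-\{X,Y\}$:

$$
\begin{array}{ll}
\textbf{(Symmetry)} & (X \perp\!\!\!\perp Y \mid \mathbf Z)\implies (Y \perp\!\!\!\perp X \mid \mathbf Z)\\[2pt]
\textbf{(Strong Union)} & (X \perp\!\!\!\perp Y \mid \mathbf Z)\implies (X \perp\!\!\!\perp Y \mid \mathbf Z')\\[2pt]
\textbf{(Intersection)} & (X \perp\!\!\!\perp Y \mid \mathbf Z\cup\{W\})\wedge(X \perp\!\!\!\perp W \mid \mathbf Z\cup\{Y\})\implies (X \perp\!\!\!\perp Y \mid \mathbf Z)\\[2pt]
\textbf{(Transitivity)} & (X \perp\!\!\!\perp Y \mid \mathbf Z)\implies (X \perp\!\!\!\perp W \mid \mathbf Z)\vee(W \perp\!\!\!\perp Y \mid \mathbf Z).
\end{array}
\tag{1}
$$

All four hold under the hypotheses of BMH. The third is their Intersection axiom followed by Decomposition, and the others are special cases of their axioms of the same names. Like BMH, we assume an oracle that answers independence queries correctly.

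The *Markov network* of the domain is the undirected graph $G$ on $\mathbf V$ in which

$$
X \text{ and } Y \text{ are non-adjacent}\iff (X \perp\!\!\!\perp Y \mid \mathbf V-\{X,Y\}).
\tag{2}
$$

This is the criterion by which BMH identify the network, in their Section 3.1 and Appendix A. Any graph faithful to the domain equals $G$, because $\mathbf V-\{X,Y\}$ separates $X$ from $Y$ exactly when no edge joins them.

## 4. Algorithms and Related Concepts

We first describe GSMN\* and the set on which our proof is based. We then turn to the inference rules that distinguish GSIMN.

### 4.1 The GSMN\* Algorithm

Both algorithms have the form of Algorithm 1. They differ only in the procedure $I$, which returns `true` to report independence.

**Algorithm 1.** The common form of GSMN\* and GSIMN.

```
1: for each X in V do                                /* Examine X. */
2:     S ← ∅
3:     for each Y in V − {X} do                      /* Grow phase. */
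4:         if X, Y are dependent given ∅ and not I(X, Y, S) then S ← S ∪ {Y}
5:     for each Y added in line 4 do                 /* Shrink phase. */
6:         if I(X, Y, S − {Y}) then S ← S − {Y}
7:     B^X ← S
8: return the graph joining each X to the members of B^X
```

BMH choose the orders of the three loops so as to save tests. We allow arbitrary orders, including adaptive ones, so their choices are a special case. The unconditional test in line 4 is answered by the oracle.

In GSMN\*, the call $I(X,Y,\mathbf Z)$ works as follows. If $Y$ has already been examined, it returns `true` exactly when $X\notin\mathbf B^Y$. This shortcut is called *propagation*, and it may be switched off. Otherwise the call asks the oracle whether $(X \perp\!\!\!\perp Y \mid \mathbf Z)$.

**Theorem 1.** *Assume Symmetry, Strong Union, and Intersection. For any orders, with or without propagation, each set $\mathbf B^X$ computed by GSMN\* is the set of neighbors of $X$ in $G$. In particular, GSMN\* returns $G$.*

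The proof is in Appendix A.

### 4.2 The Candidate Set

Fix the variable $X$ under examination. We say that $Y$ is *discarded* when line 4 declines to add it or line 6 removes it. The *candidate set* $\mathbf C$ consists of the variables of $\mathbf V-\{X\}$ not yet discarded. Thus $\mathbf C$ is $\mathbf S$ together with the variables that the grow loop has still to visit. It starts as $\mathbf V-\{X\}$, loses one variable at a time, and equals $\mathbf S$ throughout the shrink phase.

**Example 1.** *Let the domain be faithful to the path $0-1-2-3$, and examine $X=0$ with grow order $[2,3,1]$. Initially $\mathbf C=\{1,2,3\}$, and Eq. (2) gives*

$$(0 \perp\!\!\!\perp 2\mid\{1,3\})\quad\text{and}\quad(0 \perp\!\!\!\perp 3\mid\{1,2\}).$$

*The grow phase adds 2, discards 3, and adds 1, leaving $\mathbf C=\mathbf S=\{1,2\}$. Intersection combines the two displayed statements into $(0 \perp\!\!\!\perp 2\mid\{1\})$. This is the shrink test of variable 2, which is therefore removed.*

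### 4.3 The Triangle Theorem

GSIMN rests on two inference rules of BMH. They state these for conditioning sets that avoid all three variables involved. The algorithm does not check that condition, so we state the rules without it. The argument is theirs.

**Theorem 2** (Triangle theorem). *Assume Symmetry, Strong Union, and Transitivity. Let $X,Y,W$ be distinct, $\mathbf Z_1\subseteq\mathbf V-\{X,W\}$, and $\mathbf Z_2\subseteq\mathbf V-\{W,Y\}$. Then*

$$(X \not\perp\!\!\!\perp W\mid\mathbf Z_1)\wedge(W \not\perp\!\!\!\perp Y\mid\mathbf Z_2)\implies(X \not\perp\!\!\!\perp Y\mid\mathbf Z_1\cap\mathbf Z_2),$$

*and, if $\mathbf Z_1\subseteq\mathbf Z_2$,*

$$(X \perp\!\!\!\perp W\mid\mathbf Z_1)\wedge(W \not\perp\!\!\!\perp Y\mid\mathbf Z_2)\implies(X \perp\!\!\!\perp Y\mid\mathbf Z_1).$$

*Proof.* The set $\mathbf Z=\mathbf Z_1\cap\mathbf Z_2$ contains none of $X,Y,W$, and in the second rule it equals $\mathbf Z_1$. By Strong Union, dependences persist when the conditioning set is reduced, so the premises of each rule hold given $\mathbf Z$. If the conclusion failed, exactly one of the three pairs among $X,Y,W$ would be independent given $\mathbf Z$. Transitivity and Symmetry forbid this. $\square$

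### 4.4 The GSIMN Algorithm

GSIMN keeps a knowledge base $K$ of independences and dependences. It is initially empty, and statements are stored up to Symmetry. When propagation does not apply, $I(X,Y,\mathbf Z)$ tries the following rules in turn.

1. If $K$ contains $(X \not\perp\!\!\!\perp Y\mid\mathbf Z_1)$ with $\mathbf Z\subseteq\mathbf Z_1$, return `false`.
2. If $K$ contains $(X \not\perp\!\!\!\perp W\mid\mathbf Z_1)$ and $(W \not\perp\!\!\!\perp Y\mid\mathbf Z_2)$ with $\mathbf Z\subseteq\mathbf Z_1\cap\mathbf Z_2$, store $(X \not\perp\!\!\!\perp Y\mid\mathbf Z_1\cap\mathbf Z_2)$ and return `false`.
3. If $K$ contains $(X \perp\!\!\!\perp Y\mid\mathbf Z_1)$ with $\mathbf Z_1\subseteq\mathbf Z$, return `true`.
4. If $K$ contains $(X \perp\!\!\!\perp W\mid\mathbf Z_1)$ and $(W \not\perp\!\!\!\perp Y\mid\mathbf Z_2)$ with $\mathbf Z_1\subseteq\mathbf Z\cap\mathbf Z_2$, store $(X \perp\!\!\!\perp Y\mid\mathbf Z_1)$ and return `true`.

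If none applies, it queries the oracle, then stores and returns the result. The pseudocode of BMH takes $W$ from the conditioning set, while their text allows any $W$. Our proof covers both versions.

**Theorem 3.** *Assume all four rules in Eqs. (1). Then the conclusion of Theorem 1 holds for GSIMN.*

The proof is in Appendix B.

## 5. Comparison with Earlier Proofs

Table 1 lists what each approach must establish to get from the axioms to Theorem 1. It leaves out propagation, which the proof of BMH does not discuss and which ours handles in its first paragraph.

**Table 1:** Steps from the axioms to the correctness of GSMN\*.

| Approach | What must be established |
|---|---|
| Extension (BMH) | Neighbors are kept. The conditioning set of each test is described from the history of the run. One induction restores the variables removed in the shrink phase, and a second restores those rejected in the grow phase. |
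| Blanket | The grown set is a blanket. Shrinking preserves this. The final blanket is minimal. The minimal blanket is unique and equals the neighbor set. |
| Separation | Neighbors are kept. The pairwise Markov property implies the local one, by a separate induction or extremal argument. The resulting independence is transferred from the neighbor set to the set actually tested. |
| This paper | Neighbors are kept. One application of Intersection preserves Eq. (3). |

The separation argument is the closest in length. If a faithful graph is assumed outright, it takes only a few lines, but that assumption already contains the local Markov property. BMH prove correctness from the axioms, where this property has to be derived. The separation argument then reduces the conditioning set from $\mathbf V-\{X,Y\}$ to the neighbors of $X$, and enlarges it again to $\mathbf S-\{Y\}$. In our proof the run of the algorithm supplies the induction, and it arrives at $\mathbf S-\{Y\}$ directly. Neither the intermediate theorem nor the transfer is needed.

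## 6. Conclusions and Future Research

We have derived the correctness of GSMN\* and GSIMN from one invariant of the candidate set. The proof also shows what each axiom does. Strong Union protects the neighbors, Intersection eliminates the non-neighbors, and Transitivity is needed only for the inferences of GSIMN. A natural next step is to look for similar invariants for algorithms that interleave the two phases and may readmit a discarded variable.

## Appendix A. Correctness of GSMN\*

*Proof of Theorem 1.* Fix $X$. By induction on the examination order, assume that $\mathbf B^Y$ is the neighbor set of $Y$ for every $Y$ examined earlier. Then a propagated answer to $I(X,Y,\mathbf Z)$ is `true` exactly when $Y$ is not a neighbor of $X$. Every other answer is the truth value of $(X \perp\!\!\!\perp Y\mid\mathbf Z)$.

**No neighbor is discarded.** By Eq. (2) and Strong Union, a neighbor is dependent on $X$ given every set. Hence line 4 adds it and line 6 keeps it.

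**Every non-neighbor is discarded.** Let $\mathbf C$ be the set of variables in $\mathbf V-\{X\}$ not yet discarded. We claim that at all times

$$
(X \perp\!\!\!\perp Y\mid \mathbf C-\{Y\})\qquad\text{for every non-neighbor } Y\in\mathbf C.
\tag{3}
$$

Initially $\mathbf C=\mathbf V-\{X\}$, and this is Eq. (2). Suppose that Eq. (3) holds and $W$ is the next variable discarded. As shown above, $W$ is a non-neighbor. So for any other non-neighbor $Y\in\mathbf C$ we have both

$$(X \perp\!\!\!\perp Y\mid\mathbf C-\{Y\})\quad\text{and}\quad(X \perp\!\!\!\perp W\mid\mathbf C-\{W\}).$$

Intersection gives $(X \perp\!\!\!\perp Y\mid\mathbf C-\{W,Y\})$, which is Eq. (3) for the new set $\mathbf C-\{W\}$. This proves the claim.

In the shrink phase $\mathbf C=\mathbf S$. So if a non-neighbor $Y$ reaches line 6, Eq. (3) is the statement tested, and $Y$ is discarded.

Hence $\mathbf B^X$ is exactly the set of neighbors of $X$. $\square$

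## Appendix B. Correctness of GSIMN

*Proof of Theorem 3.* Each statement added to $K$ either comes from the oracle or follows from earlier entries by Theorem 2. Hence all entries are true. Each answer given by rules 1–4 follows by Strong Union from an entry about $X$ and $Y$, possibly the one just stored. Thus every answer not obtained by propagation is the truth value of the statement queried. Appendix A uses nothing else about these answers, so it applies unchanged. $\square$
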